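\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont,hyperref}

\def\Tr{\operatorname{Tr}} \def\>{\rangle} \def\<{\langle}
\def\id{\mathsf{id}} \def\one{\mathds{1}}
\def\E{\mathbb{E}} \def\CC{\mathbb{C}} \def\eps{\varepsilon}
\def\sH{\mathcal{H}} \def\sK{\mathcal{K}} \def\Lin{\mathfrak{L}}
\def\mE{\mathcal{E}} \def\mM{\mathcal{M}} \def\mN{\mathcal{N}}
\def\mD{\mathcal{D}} \def\mP{\mathcal{P}}
\def\qR{\mathsf{R}} \def\qS{\mathsf{S}} \def\qT{\mathsf{T}}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Approximate comparison of quantum statistical models:\\
the price of dispensing with entanglement}
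\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  By a theorem of Buscemi, a finite-dimensional quantum statistical
  model can be mapped to another by a channel if and only if it does
  at least as well in every decision problem, once both are composed
  with a complete auxiliary model. No entanglement is needed. We ask
  how far this extends to approximate sufficiency: if every channel
  makes a large error, how large an advantage must the target model
  have in some problem with payoffs in $[0,1]$? For fixed $\eps>0$ and
  large $d$, we construct a classical model and a $d$-dimensional
  target for which the error is at least $1-\eps$. Yet the advantage
  is $O(\sqrt{k/d})$ with any auxiliary bipartite state of Schmidt
  number $k$, and $O(\sqrt{d+\ln m}/d)$ with any auxiliary model of
  $m$ states, whatever their dimensions. For errors bounded away from
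  zero, both orders are optimal in the ranges $k\le d$ and
  $Cd^2\le m\le e^{d^2}$. We also prove that, if the prior may
  correlate the auxiliary label with the parameter, the supremum of
  the advantage over all auxiliary models equals the least error. Le
  Cam's randomization criterion therefore holds for quantum models
  without entanglement, but reaching a fixed accuracy takes
  $\exp(\Theta(d^2))$ auxiliary states in the worst case.
\end{abstract}

\section{Introduction}

There are two ways to compare statistical models with a common
parameter. One can ask whether the data of the first can be processed
into the data of the second, or whether the first earns at least as
much in every decision problem. The Blackwell-Sherman-Stein (BSS)
theorem~\cite{blackwell} says that the answers agree. Le
Cam~\cite{lecam} made this quantitative: the least error of a
processing, called the \emph{deficiency}, equals the largest
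\emph{advantage} of the second model over the first in a problem with
payoffs in $[0,1]$. The size of the sample spaces does not enter, and
this is what makes the criterion useful in asymptotic statistics.

For quantum models, decision problems alone do not characterize
sufficiency~\cite{matsumoto2}. Shmaya~\cite{shmaya} and
Chefles~\cite{chefles} obtained a characterization by supplying an
auxiliary maximally entangled state. Buscemi~\cite{buscemi} then
showed that entanglement can be avoided. If the target model has
dimension $d$, it is enough to compose both models with $d^2$ linearly
independent states on $\CC^d$ (his Proposition~5), or with a suitable
separable state (his Proposition~6). These are statements about zero
deficiency. Positive deficiency was treated by
Matsumoto~\cite{matsumoto1}, who allows the decisions themselves to be
quantum states, and by Jen\v{c}ov\'a~\cite{jencova1,jencova2}. The
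criterion of Ref.~\cite{jencova2} has classical decisions, but its
tolerance is scaled by the guessing probability of an input ensemble
rather than by the range of the payoffs. These results do not
determine how much of the deficiency is visible in Le Cam's own terms,
that is, with classical decisions and bounded payoffs, when the
auxiliary resource is unentangled.

In this paper we answer that question up to constants. Our main
result is an example, consisting of a classical model and a
$d$-dimensional quantum model with deficiency at least $1-\eps$. For
fixed $\eps$, the advantage of the quantum model is
\begin{enumerate}
\item $O(\sqrt{k/d})$ with every auxiliary bipartite state of Schmidt
  number $k$, and so $O(1/\sqrt d)$ with every separable one;
\item $O(\sqrt{d+\ln m}/d)$ with every auxiliary model of $m$ states;
\item $O(1/\sqrt d)$ with every auxiliary model on $\CC^d$.
\end{enumerate}
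The auxiliary resource may be tailored to the two models, and in the
first two cases its dimension is arbitrary. By contrast, one maximally
entangled state of dimension $d$ reveals the whole deficiency. The
criteria of Shmaya and Buscemi, which agree at zero deficiency, are
thus a factor $\sqrt d$ apart in general.

All three bounds are attained up to constants, for $k\le d$ and
$Cd^2\le m\le e^{d^2}$, by auxiliary resources that work for all pairs
of models with deficiency bounded away from zero. The second bound
suggests that very large auxiliary models might recover everything,
and we prove that they do: the deficiency equals the supremum of the
advantage over all auxiliary models and all priors. To our knowledge,
this form of Le Cam's criterion is new. The number of auxiliary states
needed for a fixed accuracy is $\exp(\Theta(d^2))$ in the worst case,
to be compared with the $d^2$ states of Ref.~\cite{buscemi}.

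Several ideas are borrowed. Building a channel from a simulated Bell
measurement is the method of Refs.~\cite{shmaya,buscemi}. We apply it
also to the port-based teleportation of Ishizaka and
Hiroshima~\cite{ishizaka}, whose receiver can measure before hearing
from the sender. That feature was exploited by Beigi and
K\"onig~\cite{beigi} for non-local measurements and by Buhrman
\emph{et al.}~\cite{buhrman} for Bell inequalities. The two kinds of
teleportation are treated together in Ref.~\cite{strelchuk}. The
factor $\sqrt d$ is familiar from the comparison of measured norms
with the trace norm~\cite{mww,aubrun}. There, however, one fixed
measurement is at issue, whereas our example has to withstand all
decision problems at once. For this we use minimum distance
estimation in the manner of Yatracos~\cite{yatracos}.

We proceed as follows. Section~\ref{sec:classical} recalls Le Cam's
criterion, and Section~\ref{sec:defs} gives the quantum definitions.
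Section~\ref{sec:tele} contains two ways of turning a small advantage
into a channel. The example is constructed in Section~\ref{sec:main}.
Section~\ref{sec:ent} shows that it is optimal with respect to
entanglement. Section~\ref{sec:lecam} shows that it is optimal with
respect to the number of auxiliary states, and proves the quantum
randomization criterion. Section~\ref{sec:concl} lists what remains
open.

\section{The classical criterion}\label{sec:classical}

Let $\mathsf{E}=(p_\theta;\theta\in\Theta)$ and
$\mathsf{F}=(q_\theta;\theta\in\Theta)$ be finite families of
distributions on finite sets. A \emph{bounded decision problem}
consists of a prior $\pi$ on $\Theta$, a finite set of decisions $i$,
and payoffs $\ell(\theta,i)\in[0,1]$. Its value for $\mathsf E$ is
\begin{equation}
  \$(\mathsf E,\pi,\ell):=\max_t\sum_{\theta,x,i}
  \pi(\theta)\,\ell(\theta,i)\,t(i|x)\,p_\theta(x),
\end{equation}
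where $t$ ranges over randomized decision functions.

\begin{theorem}[Randomization Criterion~\cite{lecam,torgersen}]
  \label{thm:classical}
  With the minimum taken over transition matrices $\mathrm M$,
  \begin{equation}
    \min_{\mathrm M}\max_\theta\tfrac12\|\mathrm Mp_\theta-q_\theta\|_1
    =\sup_{\pi,\ell}\left[\$(\mathsf F,\pi,\ell)-\$(\mathsf E,\pi,\ell)\right].
  \end{equation}
\end{theorem}

The BSS theorem is the statement that the two sides vanish together.
For that statement the prior and the range of the payoffs are
immaterial. For Theorem~\ref{thm:classical}, and for everything below,
they matter.

\section{Deficiency and advantage in quantum theory}\label{sec:defs}

All Hilbert spaces are finite-dimensional, and all parameter and
decision sets are finite. We write $\Lin(\sH)$ for the operators on
$\sH$, and $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|$ for the trace,
Hilbert-Schmidt and operator norms. A \emph{channel} is a completely
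positive trace-preserving map. The letters $c,C$ denote positive
universal constants, which may change from line to line.

A \emph{quantum statistical model}
$\qR=(\Theta,\sH,\boldsymbol\rho)$ is a family of states
$\rho_\theta$ on $\sH$. It is \emph{abelian}, or classical, if these
commute. Throughout, $\qR$ is compared with a \emph{target}
$\qS=(\Theta,\sH',\boldsymbol\sigma)$.

\begin{definition}[Deficiency]
  With the minimum taken over channels $\mE:\Lin(\sH)\to\Lin(\sH')$,
  \begin{equation}
    \delta(\qR,\qS):=\min_\mE\max_\theta
    \tfrac12\|\mE(\rho_\theta)-\sigma_\theta\|_1 .
  \end{equation}
\end{definition}

\begin{definition}[Advantage with an Auxiliary Model]
  The value of a bounded decision problem for $\qR$ is
  \begin{equation}
    \$(\qR,\pi,\ell):=\max_M\sum_{\theta,i}
    \pi(\theta)\,\ell(\theta,i)\Tr[M^i\rho_\theta],
  \end{equation}
  where $M$ ranges over POVMs. For a model
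  $\qT=(\Xi,\sK,\boldsymbol\tau)$, let $\qT\times\qR$ be the model
  $(\tau_\xi\otimes\rho_\theta)$ with parameter set $\Xi\times\Theta$.
  We put
  \begin{equation}
    \alpha_\qT(\qR,\qS):=\sup_{\pi,\ell}
    \left[\$(\qT\times\qS,\pi,\ell)-\$(\qT\times\qR,\pi,\ell)\right],
  \end{equation}
  the supremum being over all bounded decision problems on
  $\Xi\times\Theta$.
\end{definition}

In this notation, Proposition~5 of Ref.~\cite{buscemi} says that
$\alpha_\qT=0$ is equivalent to $\delta=0$ whenever $\sK\cong\sH'$ and
the $\tau_\xi$ span $\Lin(\sK)$.

\begin{definition}[Advantage with an Auxiliary Structure]
  An \emph{auxiliary structure} is a state $\omega$ on
  $\sH_X\otimes\sK$, where $\sH_X$ is held by a referee. For a prior
  $\pi$ on $\Theta$ and payoff operators $0\le O^i_\theta\le\one$ on
  $\sH_X$, let
  \begin{equation}
    \$_\omega(\qR,\pi,O):=\max_M\sum_{\theta,i}\pi(\theta)
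    \Tr\left[(O^i_\theta\otimes M^i)(\omega\otimes\rho_\theta)\right],
  \end{equation}
  where $M$ ranges over POVMs on $\sK\otimes\sH$. We put
  \begin{equation}
    \alpha_\omega(\qR,\qS):=\sup_{\pi,O}
    \left[\$_\omega(\qS,\pi,O)-\$_\omega(\qR,\pi,O)\right].
  \end{equation}
\end{definition}

These are the games of Refs.~\cite{shmaya,buscemi}, specialized to
statistical models and to bounded payoffs. Recall that $\omega$ has
\emph{Schmidt number} at most $k$ if it is a mixture of pure states of
Schmidt rank at most $k$. The case $k=1$ is that of separable states.

\begin{remark}\label{rem:product}
  If $\omega=\sum_\xi p(\xi)|\xi\>\<\xi|\otimes\tau_\xi$, then
  $\alpha_\omega$ is the advantage with the model $\qT$ restricted to
  priors of the form $p(\xi)\pi(\theta)$. In particular,
  $\alpha_\omega\le\alpha_\qT$. Note also that $\delta$, $\alpha_\qT$
  and $\alpha_\omega$ do not change when $\sH'$ or $\sK$ is embedded
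  isometrically in a larger space.
\end{remark}

It will be convenient to describe POVMs by maps. A \emph{strategy} on
$\sH$ is a finite family $\mM=(\mM_i)$ of completely positive maps
$\Lin(\sH)\to\Lin(\sK)$ with $\sum_i\mM_i(Z)=\Tr[Z]\one$. By Choi's
correspondence, the formula
\begin{equation}\label{eq:choi}
  \mM_i(Z)=\left(\Tr_\sH[M^i(\one\otimes Z)]\right)^{\top}
\end{equation}
is a bijection between POVMs on $\sK\otimes\sH$ and strategies on
$\sH$. Under it,
$\Tr[M^i(\tau\otimes Z)]=\Tr[\tau^\top\mM_i(Z)]$. With a structure
$\omega$ we associate the completely positive map
$\Omega(Z):=\Tr_\sK[(\one\otimes Z^\top)\omega]$. If
$\omega=\sum_\xi|w_\xi\>\<w_\xi|$ with
$|w_\xi\>=\sum_yA_\xi|y\>\otimes|y\>$, then
\begin{equation}\label{eq:Omega}
  \Omega(Z)=\sum_\xi A_\xi ZA_\xi^\dag,
\end{equation}
and the rank of $A_\xi$ is the Schmidt rank of $w_\xi$. For a family
$\Delta=(\Delta_i)$ of self-adjoint operators on $\sK$, define the
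seminorms
\begin{equation}
  \|\Delta\|_\qT:=\max_\xi\sum_i\left|\Tr[\tau_\xi^\top\Delta_i]\right|,
  \qquad
  \|\Delta\|_\omega:=\sum_i\|\Omega(\Delta_i)\|_1 .
\end{equation}
The next lemma is the usual minimax step behind
Theorem~\ref{thm:classical}.

\begin{lemma}\label{lem:minimax}
  Let $\bullet$ stand for $\qT$ or for $\omega$. Then
  \begin{equation}\label{eq:minimax}
    \alpha_\bullet(\qR,\qS)=\sup_\mM\min_\mN\max_\theta
    \tfrac12\|\mN(\rho_\theta)-\mM(\sigma_\theta)\|_\bullet,
  \end{equation}
  where $\mM$ and $\mN$ are strategies on $\sH'$ and $\sH$ with the
  same decisions. Moreover, $\|\mM(Z)\|_\bullet\le\|Z\|_1$ for
  self-adjoint $Z$, and $\alpha_\bullet\le\delta$.
\end{lemma}

\begin{proof}
  Fix $\mM$. The operators
  $\Delta_{\theta i}:=\mM_i(\sigma_\theta)-\mN_i(\rho_\theta)$ sum to
  zero over $i$. Hence
  \[
    \max_\theta\tfrac12\|\Delta_\theta\|_\omega
    =\max_{\pi,O}\sum_{\theta,i}\pi(\theta)
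    \Tr[O^i_\theta\,\Omega(\Delta_{\theta i})].
  \]
  The sum is affine in $\mN$ and in the family
  $(\pi(\theta)O^i_\theta)$, and both range over compact convex sets.
  We may therefore exchange $\min_\mN$ with $\max_{\pi,O}$. Taking the
  supremum over $\mM$ then gives~\eqref{eq:minimax} for $\omega$. For
  $\qT$ the argument is the same, with the family
  $(\pi(\xi,\theta)\ell(\xi,\theta,i))$.

  If $Z\ge0$, then $\|\mM(Z)\|_\bullet=\Tr Z$. Splitting a
  self-adjoint $Z$ into positive and negative parts gives the second
  claim. The third follows by choosing $\mN_i=\mM_i\circ\mE$.
\end{proof}

We close the section with the standard facts that will be used. Facts
(F1), (F2) and (F4) can be found in Refs.~\cite{ledoux,vershynin},
except for the unitary case of (F2), which is in Ref.~\cite{meckes}.
For (F3), see Section~3.2 of Ref.~\cite{pena}.
\begin{enumerate}
\item[(F1)] Every subset of the unit ball of an $n$-dimensional real
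  normed space contains an $\eta$-net of at most $(1+2/\eta)^n$
  points. In particular, the unit sphere of $\CC^n$ has a $1/4$-net of
  at most $9^{2n}$ points. With maxima over this net,
  $\|Z\|\le2\max_{\phi,\psi}\operatorname{Re}\<\phi|Z|\psi\>$, and
  $\|Z\|\le2\max_\psi|\<\psi|Z|\psi\>|$ if $Z$ is self-adjoint.
\item[(F2)] If $f_1,\dots,f_m$ are $L$-Lipschitz functions of a
  standard Gaussian vector, then
  $\E\max_jf_j\le\max_j\E f_j+L\sqrt{2\ln m}$. For $L$-Lipschitz
  functions of a Haar unitary on $\CC^n$, in the Hilbert-Schmidt
  metric, the last term can be replaced by $CL\sqrt{(\ln m)/n}$.
\item[(F3)] A polynomial $f$ of degree at most two in Gaussian
  variables, with values in any normed space, satisfies
  $(\E\|f\|^2)^{1/2}\le C\,\E\|f\|$.
\item[(F4)] For a class of sets of VC dimension $v\ge1$ and at least
  $Cv/\eta^2$ independent samples, with probability at least $3/4$ all
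  empirical frequencies are within $\eta$ of the true probabilities.
  Unions of two half-spaces of $\mathbb R^n$ have VC dimension at most
  $Cn$.
\end{enumerate}

\section{From strategies to channels}\label{sec:tele}

Let $(U_s;s\in\mathbb Z_n^2)$ be the Weyl unitaries on $\CC^n$. They
commute up to phases and satisfy $U_0=\one$,
$\Tr[U_s^\dag U_t]=0$ for $s\ne t$, and
$\frac1n\sum_sU_sZU_s^\dag=\Tr[Z]\one$. Our first construction is the
teleportation argument of Refs.~\cite{shmaya,buscemi}, with the errors
kept.

\begin{proposition}\label{prop:bell}
  Let $\sK=\sH'=\CC^d$, and suppose that
  $\|\Omega(Z)\|_1\ge\gamma\|Z\|_1/d$ for all self-adjoint $Z$, where
  $\gamma>0$. Then $\alpha_\omega(\qR,\qS)\ge\gamma\,\delta(\qR,\qS)$.
\end{proposition}

\begin{proof}
  Apply Lemma~\ref{lem:minimax} to $\mM_s(Z)=U_sZU_s^\dag/d$. We get a
  strategy $\mN$ for which
  $\Delta_\theta:=\mN(\rho_\theta)-\mM(\sigma_\theta)$ satisfies
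  $\|\Delta_\theta\|_\omega\le2\alpha_\omega$. The map
  $\mE(Z):=\frac1d\sum_sU_s^\dag\mN_s(Z)U_s$ is a channel, and
  \[
    \|\mE(\rho_\theta)-\sigma_\theta\|_1
    =\Big\|\frac1d\sum_sU_s^\dag\Delta_{\theta s}U_s\Big\|_1
    \le\frac1d\sum_s\|\Delta_{\theta s}\|_1
    \le\frac{2\alpha_\omega}\gamma .\qedhere
  \]
\end{proof}

\begin{remark}\label{rem:maxent}
  For the maximally entangled state, $\Omega(Z)=Z/d$. Hence
  $\alpha_\omega=\delta$, and Shmaya's criterion loses nothing.
\end{remark}

The second construction uses port-based teleportation. The following
lemma is known; Appendix~\ref{app:pbt} proves it in our conventions.

\begin{lemma}[\cite{ishizaka,beigi}]\label{lem:pbt}
  For all integers $a,N\ge1$ there is a strategy
  $(\mM_j;1\le j\le N)$ on $\CC^a$, with $\sK=(\CC^a)^{\otimes N}$,
  such that the channel
  $\mP:=a^{-N}\sum_j\Tr_{\ne j}\circ\,\mM_j$ has the form
  \begin{equation}
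    \mP=F\,\id+(1-F)\mP',\qquad 0\le1-F\le(a^2-1)/N,
  \end{equation}
  for some channel $\mP'$. Here $\Tr_{\ne j}$ discards all factors of
  $\sK$ (the \emph{ports}) except the $j$-th.
\end{lemma}

We shall send one factor of $\CC^n\otimes\CC^a$ by ordinary
teleportation and the other through ports. A \emph{reflection} is a
self-adjoint unitary.

\begin{definition}[Port Models]\label{def:port}
  Fix integers $n,a,N\ge1$ and $\eta\in(0,1)$. Choose an orthonormal
  eigenbasis for each Weyl unitary $U_t$ on $\CC^n$. Choose, by (F1),
  an $\eta$-net $\mathcal B$ of the reflections on $\CC^a$ in operator
  norm. The model $\qT(n,a,N,\eta)$ on
  $\sK=\CC^n\otimes(\CC^a)^{\otimes N}$ consists of the states
  $\Pi^\top/\Tr\Pi$, where $\Pi$ runs over the non-zero projections
  \begin{equation}\label{eq:Pi}
    \Pi=|e\>\<e|\otimes\bigotimes_{j=1}^N\frac{\one+x_jB}2 .
  \end{equation}
  Here $e$ belongs to one of the chosen bases, $B\in\mathcal B$, and
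  $x\in\{\pm1\}^N$. There are at most $n^3(1+2/\eta)^{a^2}2^N$ such
  states.
\end{definition}

\begin{proposition}\label{prop:hybrid}
  Let $\sH'=\CC^n\otimes\CC^a$ and $\qT=\qT(n,a,N,\eta)$. There are a
  channel $\mE$ and self-adjoint operators $D_\theta$ on $\sH'$ such
  that, for all $\theta$, all $t\in\mathbb Z_n^2$ and all
  $B\in\mathcal B$,
  \begin{align}
    \|\mE(\rho_\theta)-\sigma_\theta-D_\theta\|_1&\le2(a^2-1)/N,
    \label{eq:hyb1}\\
    \left|\Tr[(U_t\otimes B)D_\theta]\right|&\le2\alpha_\qT(\qR,\qS).
    \label{eq:hyb2}
  \end{align}
\end{proposition}

\begin{proof}
  The decisions are the pairs $i=(s,j)$. With $\mM_j$ from
  Lemma~\ref{lem:pbt}, define a strategy on $\sH'$ and channels
  $\mD_i:\Lin(\sK)\to\Lin(\sH')$ by
  \[
    \mM_{(s,j)}:=\tfrac1nU_s(\cdot)U_s^\dag\otimes\mM_j,\qquad
    \mD_{(s,j)}:=U_s^\dag(\cdot)U_s\otimes\Tr_{\ne j}.
  \]
  If $\kappa=na^N$ is the dimension of $\sK$, then
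  $\kappa^{-1}\sum_i\mD_i\circ\mM_i=\id\otimes\mP$.
  Lemma~\ref{lem:minimax} gives a strategy $\mN$ for which
  $\Delta_\theta:=\mN(\rho_\theta)-\mM(\sigma_\theta)$ satisfies
  $\|\Delta_\theta\|_\qT\le2\alpha_\qT$. The map
  $\mE:=\kappa^{-1}\sum_i\mD_i\circ\mN_i$ is a channel. Put
  \[
    D_\theta:=\mE(\rho_\theta)-(\id\otimes\mP)(\sigma_\theta)
    =\frac1\kappa\sum_i\mD_i(\Delta_{\theta i}).
  \]
  Then~\eqref{eq:hyb1} follows from Lemma~\ref{lem:pbt}.

  Now fix $t$ and $B$. The projections~\eqref{eq:Pi} with this $B$,
  and with $e$ in the eigenbasis of $U_t$, sum to $\one$. The dual map
  $\mD_{(s,j)}^*$ sends $U_t\otimes B$ to a phase times
  $U_t\otimes B^{(j)}$, where $B^{(j)}$ acts as $B$ on port $j$. For
  \emph{every} $i$, therefore,
  $\mD_i^*(U_t\otimes B)=\sum_\Pi z_{i\Pi}\Pi$, with these same
  projections and with $|z_{i\Pi}|=1$. It follows that
  \[
    \left|\Tr[(U_t\otimes B)D_\theta]\right|
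    \le\sum_\Pi\frac{\Tr\Pi}\kappa\sum_i
    \frac{|\Tr[\Pi\Delta_{\theta i}]|}{\Tr\Pi}
    \le\|\Delta_\theta\|_\qT\le2\alpha_\qT .\qedhere
  \]
\end{proof}

\section{Large deficiency with small advantage}\label{sec:main}

We come to the central result of the paper.

\begin{theorem}\label{thm:main}
  Let $\eps\in(0,1)$ and $d\ge4/\eps$. There are an abelian model
  $\qR$ and a model $\qS$ on $\CC^d$ with
  $\delta(\qR,\qS)\ge1-\eps$, such that:
  \begin{enumerate}
  \item for every auxiliary structure $\omega$ of Schmidt number at
    most $k$,
    \begin{equation}\label{eq:main1}
      \alpha_\omega(\qR,\qS)\le\frac C{\eps^2}\sqrt{\frac kd}\,;
    \end{equation}
  \item for every auxiliary model $\qT$ with $m$ states on a space of
    dimension $\kappa$,
    \begin{equation}\label{eq:main2}
      \alpha_\qT(\qR,\qS)\le\frac C{\eps^2}\,
      \frac{\sqrt{d+\min\{\ln m,\kappa\}}}d\,.
    \end{equation}
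  \end{enumerate}
\end{theorem}

\begin{remark}
  The expected payoffs of Ref.~\cite{buscemi} are computed with the
  uniform prior on $\Xi\times\Theta$, which is a product. By
  Remark~\ref{rem:product}, the bound $C\eps^{-2}/\sqrt d$ then holds
  for all auxiliary models, with no restriction on $m$ or $\kappa$.
\end{remark}

The target states will be normalized projections, and $\qR$ will be a
noisy written description of the projection. The noise is large in
operator norm, which prevents the preparation of the state. It is
small when seen through any one strategy, which allows that strategy
to be imitated.

Let $G$ be a standard Gaussian vector in the real Hilbert space of
self-adjoint $d\times d$ matrices. Thus $\Tr[GZ]$ has variance
$\|Z\|_2^2$ for self-adjoint $Z$, and $\E[GZG]=\Tr[Z]\one$. By (F1)
and (F2), $\E\|G\|\le C_1\sqrt d$ for a universal $C_1$. Put
\begin{equation}\label{eq:param}
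  r:=\lfloor\eps d/4\rfloor\ge\eps d/8,\qquad
  L:=4(1+C_1)/\eps,\qquad \lambda:=L/\sqrt d .
\end{equation}
Let $\mathcal G$ be the set of projections of rank $r$ on $\CC^d$. For
$P\in\mathcal G$, write $\widetilde P:=P+\lambda G$.

To obtain finite models we discretize. Let $\Theta\subset\mathcal G$
be a finite net of mesh $\eps/(2+2/\lambda)$ in Hilbert-Schmidt norm.
Let $q$ be a measurable map from self-adjoint matrices to a finite set
of self-adjoint matrices, such that
\begin{equation}\label{eq:quant}
  \E\|q(\widetilde P)-\widetilde P\|_1\le\lambda
  \qquad\text{for all }P\in\Theta .
\end{equation}
One can round to a fine grid inside a large ball and put $q=0$ outside
it. For $P\in\Theta$, let $\rho_P$ be the diagonal state representing
the distribution of $q(\widetilde P)$, and let $\sigma_P:=P/r$. This
defines $\qR$ and $\qS$.

The proof of Theorem~\ref{thm:main} rests on two lemmas. The first
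uses the integration by parts known as the Schwinger-Dyson equation
for unitary integrals; see, e.g., Ref.~\cite{collins}.

\begin{lemma}\label{lem:far}
  $\delta(\qR,\qS)\ge1-\eps$.
\end{lemma}

\begin{proof}
  For self-adjoint $J$, let $\E_J$ denote expectation under the
  probability measure on $\mathcal G$ with density proportional to
  $\exp\Tr[JP]$ with respect to the invariant measure. We first show
  that
  \begin{equation}\label{eq:SD}
    \|\E_JP\|\le\frac{r+\|J\|}d .
  \end{equation}
  The invariant integral of $P\exp\Tr[JP]$ does not change when $P$ is
  replaced by $e^{uA}Pe^{-uA}$, with $A$ skew-adjoint and $u$ real.
  Differentiating at $u=0$ gives
  \[
    \E_J\Big(AP-PA+P\,\Tr[A(PJ-JP)]\Big)=0 .
  \]
  By complex linearity this holds for every $A$. Take $A=|x\>\<y|$,
  multiply on the right by $|y\>\<x|$, and sum over $x,y$. The result
  is
  \[
    r\one-d\,\E_JP+\E_J[PJ(\one-P)]=0,
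  \]
  which implies~\eqref{eq:SD}.

  Let $\mE$ be a channel. Since $\rho_P$ is diagonal, there are states
  $\gamma_z$ such that $\mE(\rho_P)=\E\gamma_{q(\widetilde P)}$.
  Define $f(P):=\E\Tr[P\gamma_{q(\widetilde P)}]$ for all
  $P\in\mathcal G$. Suppose that $P$ is drawn from the invariant
  measure. As $\|P\|_2$ is constant, the conditional law of $P$ given
  $\widetilde P$ is the one considered above, with
  $J=\widetilde P/\lambda^2$. By~\eqref{eq:SD} and~\eqref{eq:param},
  the average of $f$ over $\mathcal G$ is at most
  \[
    \frac rd+\frac{\E\|\widetilde P\|}{\lambda^2d}
    \le\frac\eps4+\frac{1+C_1L}{L^2}\le\frac\eps2 .
  \]
  The laws of $P+\lambda G$ and $P'+\lambda G$ differ by at most
  $\|P-P'\|_2/\lambda$ in total variation. Hence $f$ is
  $(1+1/\lambda)$-Lipschitz, and some $P\in\Theta$ has $f(P)\le\eps$.
  For this $P$,
  \[
    \tfrac12\|\sigma_P-\mE(\rho_P)\|_1
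    \ge\Tr[P(\sigma_P-\mE(\rho_P))]=1-f(P)\ge1-\eps .\qedhere
  \]
\end{proof}

\begin{lemma}\label{lem:near}
  With $\bullet$ standing for any $\qT$ or $\omega$,
  \begin{equation}
    \alpha_\bullet(\qR,\qS)\le
    \frac\lambda r\Big(1+\sup_\mM\E\|\mM(G)\|_\bullet\Big).
  \end{equation}
\end{lemma}

\begin{proof}
  Fix a strategy $\mM$ on $\CC^d$, and consider the seminorm
  $\nu(Z):=\|\mM(Z)\|_\bullet\le\|Z\|_1$. For each value $z$ of $q$,
  choose $\widehat P(z)\in\Theta$ minimizing $\nu(\widehat P(z)-z)$.
  For every $P\in\Theta$, the triangle inequality gives
  $\nu(\widehat P(z)-P)\le2\nu(z-P)$.

  Let $\mE$ be the channel that reads $z$ and prepares
  $\widehat P(z)/r$, and let $\mN_i:=\mM_i\circ\mE$. By convexity
  and~\eqref{eq:quant},
  \begin{align*}
    \tfrac12\|\mN(\rho_P)-\mM(\sigma_P)\|_\bullet
    &\le\frac1{2r}\,\E\,\nu\big(\widehat P(q(\widetilde P))-P\big)\\
    &\le\frac1r\,\E\,\nu\big(q(\widetilde P)-P\big)
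    \le\frac\lambda r\big(1+\E\,\nu(G)\big).
  \end{align*}
  Now apply Lemma~\ref{lem:minimax}.
\end{proof}

The channel in this proof depends on $\mM$. By Lemma~\ref{lem:far}, no
single channel works for all strategies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  By~\eqref{eq:param}, $\lambda/r\le C\eps^{-2}d^{-3/2}$. It remains
  to bound $\E\|\mM(G)\|_\bullet$ for an arbitrary strategy $\mM$.

  Suppose that $\omega$ has Schmidt number at most $k$.
  By~\eqref{eq:Omega}, each map $\Omega\circ\mM_i$ has Kraus operators
  $K_{il}$ of rank at most $k$. The sum of these maps preserves the
  trace, so the operators $E_{il}:=K_{il}^\dag K_{il}$ sum to $\one$.
  Since
  \[
    \E\|K_{il}GK_{il}^\dag\|_2^2=\E\Tr[E_{il}GE_{il}G]=(\Tr E_{il})^2,
  \]
  we obtain
  \[
    \E\|\mM(G)\|_\omega
    \le\sqrt k\sum_{i,l}\E\|K_{il}GK_{il}^\dag\|_2
    \le\sqrt k\sum_{i,l}\Tr E_{il}=d\sqrt k .
  \]
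  With Lemma~\ref{lem:near}, this proves~\eqref{eq:main1}.

  For a state $\tau$ on $\sK$, the operators $E_i:=\mM_i^*(\tau)$ form
  a POVM on $\CC^d$. The seminorm $f_\tau(Z):=\sum_i|\Tr[E_iZ]|$ is at
  most $\|Z\|_1\le\sqrt d\,\|Z\|_2$, so it is $\sqrt d$-Lipschitz.
  Also, $\E f_\tau(G)\le\sum_i\|E_i\|_2\le d$. By (F2),
  \begin{equation}\label{eq:width-m}
    \E\|\mM(G)\|_\qT=\E\max_\xi f_{\tau_\xi^\top}(G)
    \le d+\sqrt{2d\ln m}.
  \end{equation}
  On the other hand, with $\psi$ ranging over the net (F1) of the unit
  sphere of $\sK$,
  \[
    \|\mM(Z)\|_\qT\le\max_{x_i=\pm1}\Big\|\sum_ix_i\mM_i(Z)\Big\|
    \le2\max_\psi f_{|\psi\>\<\psi|}(Z).
  \]
  A second use of (F2) gives
  $\E\|\mM(G)\|_\qT\le2d+C\sqrt{d\kappa}$. This bound,
  \eqref{eq:width-m} and Lemma~\ref{lem:near} prove~\eqref{eq:main2}.
\end{proof}

\section{Comparison with limited entanglement}\label{sec:ent}

We now show that~\eqref{eq:main1} has the right order for every
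$k\le d$, and that~\eqref{eq:main2} has the right order for
$\kappa=d$.

\begin{theorem}[Advantage versus Schmidt Number]\label{thm:schmidt}
  For $1\le k\le d$, there is an auxiliary structure $\omega$ of
  Schmidt number at most $k$, with $\sK=\CC^d$, such that
  \begin{equation}
    \alpha_\omega(\qR,\qS)\ge c\sqrt{k/d}\;\delta(\qR,\qS)
  \end{equation}
  for all $\qR$ and all $\qS$ on $\CC^d$. There is also a model
  $\qT_0$ of at most $C_0d^2$ pure states on $\CC^d$, with $C_0$
  universal, such that
  $\alpha_{\qT_0}(\qR,\qS)\ge c\,\delta(\qR,\qS)/\sqrt d$ for all such
  $\qR$ and $\qS$.
\end{theorem}

For $k=1$, the norm estimate in the proof is known from
Refs.~\cite{mww,aubrun}.

\begin{proof}
  Let $A$ be a $k\times d$ matrix of independent standard complex
  Gaussians, so that $\E\|A\|_2^2=kd$. We claim that, for self-adjoint
  $Z$,
  \begin{equation}\label{eq:compress}
    \mu(Z):=\E\|AZA^\dag\|_1\ge c\,k\sqrt{k/d}\;\|Z\|_1 .
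  \end{equation}
  Let $W$ be the traceless part of $\operatorname{sign}Z$. Then
  $\|W\|\le2$ and $\|Z\|_1\le\Tr[WZ]+|\Tr Z|$. For a unit vector
  $\psi$, the variable $\<\psi|AWA^\dag|\psi\>$ is distributed as
  $\sum_jw_j(|g_j|^2-1)$, where the $w_j$ are the eigenvalues of $W$
  and the $g_j$ are independent standard complex Gaussians. By
  Bernstein's inequality, its modulus exceeds $u$ with probability at
  most $2\exp(-c\min\{u^2/d,u\})$. A union bound over the net (F1) of
  $\CC^k$, together with $k\le d$, gives $\E\|AWA^\dag\|^2\le Ckd$. By
  Wick's formula, the Cauchy-Schwarz inequality and (F3),
  \[
    k^2\Tr[WZ]=\E\Tr[AWA^\dag AZA^\dag]
    \le\E\big(\|AWA^\dag\|\,\|AZA^\dag\|_1\big)\le C\sqrt{kd}\;\mu(Z).
  \]
  Moreover, $k|\Tr Z|=|\E\Tr[AZA^\dag]|\le\mu(Z)$. These two bounds
  prove~\eqref{eq:compress}.

  Next we find finitely many $k\times d$ matrices $A_1,\dots,A_m$ such
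  that, for all self-adjoint $Z$,
  \begin{equation}\label{eq:sample}
    \frac1m\sum_\xi\|A_\xi ZA_\xi^\dag\|_1\ge c\,\mu(Z),\qquad
    \frac1m\sum_\xi\|A_\xi\|_2^2\le2kd .
  \end{equation}
  Take independent copies of $A$. By the law of large numbers, the two
  averages tend almost surely to $\mu(Z)$ and $kd$. The first
  convergence is uniform on $\|Z\|_1=1$, because the second average is
  a Lipschitz constant for the first. As $\mu$ is bounded below on
  this sphere, \eqref{eq:sample} holds for large $m$.

  When $k=1$, it is enough to take $m=C_0d^2$. Indeed, by (F3) and the
  Paley-Zygmund inequality, each event $|AZA^\dag|\ge\mu(Z)/2$ has
  probability at least a universal $c'>0$. These events are unions of
  two half-spaces in the $d^2$ real coordinates of $A^\dag A$. By
  (F4), with probability at least $3/4$ they all have empirical
  frequency at least $c'/2$, which gives the first inequality
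  in~\eqref{eq:sample}. By Markov's inequality, the second holds with
  probability at least $1/2$.

  Finally, let $\omega$ be the normalization of
  $\sum_\xi|\xi\>\<\xi|\otimes|w_\xi\>\<w_\xi|$, where
  $|w_\xi\>=\sum_yA_\xi|y\>\otimes|y\>$ and
  $\sH_X=\CC^m\otimes\CC^k$. Its Schmidt number is at most $k$.
  By~\eqref{eq:Omega}, \eqref{eq:compress} and~\eqref{eq:sample},
  \[
    \|\Omega(Z)\|_1
    =\frac{\sum_\xi\|A_\xi ZA_\xi^\dag\|_1}{\sum_\xi\|A_\xi\|_2^2}
    \ge c\sqrt{\frac kd}\;\frac{\|Z\|_1}d .
  \]
  Proposition~\ref{prop:bell} gives the first assertion. For $k=1$,
  the state $\omega$ has the form considered in
  Remark~\ref{rem:product}, with pure states $\tau_\xi$. This gives
  the second.
\end{proof}

\section{The randomization criterion in the quantum case}
\label{sec:lecam}

By Theorem~\ref{thm:main}, an unentangled auxiliary model can reveal
the whole deficiency only if it is very large, and only through priors
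that correlate $\xi$ with $\theta$. The next theorem shows that these
are the only obstacles.

\begin{theorem}[Randomization Criterion without Entanglement]
  \label{thm:lecam}
  For all quantum statistical models $\qR$ and $\qS$,
  \begin{equation}
    \delta(\qR,\qS)=\sup_\qT\alpha_\qT(\qR,\qS).
  \end{equation}
  More precisely, for every $d$ and $\eps\in(0,1)$ there is a model
  $\qT$ with at most $\exp(7d^2/\eps)$ states such that
  $\delta-\eps\le\alpha_\qT\le\delta$ for all $\qR$ and all $\qS$ on
  $\CC^d$.
\end{theorem}

\begin{proof}
  Take $\qT=\qT(1,d,N,\eta)$, with $\eta=\eps/2$ and
  $N=\lceil2d^2/\eps\rceil$. It has at most
  $(1+4/\eps)^{d^2}2^N\le\exp(7d^2/\eps)$ states. Let $\mE$ and
  $D_\theta$ be as in Proposition~\ref{prop:hybrid}. Some reflection
  $B_0$ satisfies $\Tr[B_0D_\theta]=\|D_\theta\|_1$. Replacing it by a
  nearest element of $\mathcal B$ and using~\eqref{eq:hyb2}, we get
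  $(1-\eta)\|D_\theta\|_1\le2\alpha_\qT$. By~\eqref{eq:hyb1},
  \[
    \alpha_\qT\ge(1-\eta)(\delta-\eps/2)\ge\delta-\eps .
  \]
  The upper bound is part of Lemma~\ref{lem:minimax}.
\end{proof}

\begin{remark}
  The decision problems behind this proof are simple. Knowing
  $\theta$, the referee selects a reflection $B_\theta$. Each port is
  prepared independently in the maximally mixed state of one of its
  eigenspaces, chosen with probability proportional to the dimension.
  The player names a port, and wins if its eigenvalue was $+1$. The
  label $\xi$ is correlated with $\theta$, but the average state of
  the ports is maximally mixed for every $\theta$.
\end{remark}

\begin{corollary}\label{cor:size}
  Fix $\eps\in(0,1)$. Let $m(d)$ be the least number of states in a
  model $\qT$ that satisfies $\alpha_\qT\ge\delta-\eps$ for all $\qR$
  and all $\qS$ on $\CC^d$. Then $\ln m(d)=\Theta(d^2)$ as
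  $d\to\infty$, and every such $\qT$ has dimension $\Omega(d^2)$. The
  implied constants depend on $\eps$.
\end{corollary}

\begin{proof}
  The upper bound is Theorem~\ref{thm:lecam}. For the lower bounds,
  apply Theorem~\ref{thm:main} with $\eps':=(1-\eps)/2$ in place of
  $\eps$. For the resulting pair, $\alpha_\qT\ge1-\eps'-\eps=\eps'$.
  By~\eqref{eq:main2}, $d+\min\{\ln m,\kappa\}\ge c(\eps')^6d^2$.
\end{proof}

It remains to show that~\eqref{eq:main2} has the right order in $m$
between the two extremes. For this we use
Proposition~\ref{prop:hybrid} with both factors non-trivial. Every
operator $W$ on $\CC^n\otimes\CC^a$ has an expansion
\begin{equation}
  W=\sum_tU_t\otimes W_t,\qquad
  W_t=\tfrac1n\Tr_{\CC^n}[(U_t^\dag\otimes\one)W],
\end{equation}
and we put $\Lambda(W):=\sum_t\|W_t\|$. If $\|W\|\le1$, the obvious
bound is $\Lambda(W)\le n^2$. A random choice of the tensor
factorization does much better.

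\begin{lemma}\label{lem:rotate}
  If $\|W\|\le1$ and $V$ is a Haar unitary on $\CC^n\otimes\CC^a$,
  then $\E\Lambda(VWV^\dag)\le Cn$.
\end{lemma}

\begin{proof}
  The term $t=0$ contributes at most $1$. For $t\ne0$ and unit vectors
  $\phi,\psi\in\CC^a$, consider
  \[
    f(V):=\operatorname{Re}\<\phi|(VWV^\dag)_t|\psi\>
    =\tfrac1n\operatorname{Re}
    \Tr\left[(U_t^\dag\otimes|\psi\>\<\phi|)\,VWV^\dag\right].
  \]
  Its mean is zero, because $\Tr U_t=0$. It is $(2/\sqrt n)$-Lipschitz,
  because $\|U_t^\dag\otimes|\psi\>\<\phi|\|_2=\sqrt n$. Letting
  $\phi,\psi$ range over the net (F1) and using (F2), we find
  \[
    \E\|(VWV^\dag)_t\|\le\frac C{\sqrt n}\sqrt{\frac a{na}}=\frac Cn .
  \]
  There are $n^2-1$ such terms.
\end{proof}

\begin{theorem}[Advantage versus Number of States]\label{thm:states}
  For $d\ge2$ and $m\ge C_0d^2$, there is a model $\qT$ with at most
  $m$ states such that, for all $\qR$ and all $\qS$ on $\CC^d$,
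  \begin{equation}\label{eq:states}
    \alpha_\qT(\qR,\qS)\ge
    c\,\min\left\{1,\frac{\sqrt{d+\ln m}}d\right\}\delta(\qR,\qS)^{3/2}.
  \end{equation}
\end{theorem}

\begin{proof}
  Put $N:=\lfloor(\ln m)/8\rfloor$. If $N<d$, then $\ln m<8d$, and the
  model $\qT_0$ of Theorem~\ref{thm:schmidt}
  satisfies~\eqref{eq:states}. Assume from now on that $N\ge d$, so
  that $d+\ln m\le17N$.

  For each integer $a$ with $1\le a\le\min\{d,\sqrt N\}$, let
  $n:=\lceil d/a\rceil$ and $\qT_a:=\qT(n,a,N,1/2)$. Let $\qT$ be the
  union of these models, placed on mutually orthogonal subspaces. It
  has at most $d^4\,10^N\le e^{8N}\le m$ states. Since the prior may
  be concentrated on one $\qT_a$, we have
  $\alpha_\qT\ge\alpha_{\qT_a}$. We claim that, for each such $a$,
  \begin{equation}\label{eq:key}
    \delta\le C\,\frac da\,\alpha_\qT+\frac{a^2-1}N .
  \end{equation}

  Embed $\CC^d$ in $\CC^n\otimes\CC^a$. By the minimax theorem, there
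  are a prior $\pi$ and self-adjoint operators $W_\theta$ with
  $\|W_\theta\|\le1$ such that every channel $\mE$ satisfies
  \begin{equation}\label{eq:witness}
    2\delta\le\sum_\theta\pi(\theta)
    \Tr[W_\theta(\mE(\rho_\theta)-\sigma_\theta)].
  \end{equation}
  Fix a unitary $V$. The target $(V\sigma_\theta V^\dag)$ has the same
  advantage as $\qS$. Apply Proposition~\ref{prop:hybrid} to it, and
  call the resulting channel and operators $\mE_V$ and $D_\theta$.
  By~\eqref{eq:hyb2}, the operator
  $Y:=\Tr_{\CC^n}[(U_t\otimes\one)D_\theta]$ satisfies
  $|\Tr[BY]|\le2\alpha_\qT$ for all $B$ in a $1/2$-net of the
  reflections. Its real and imaginary parts therefore have trace norm
  at most $4\alpha_\qT$, and $\|Y\|_1\le8\alpha_\qT$. Summing over
  $t$, we obtain $|\Tr[WD_\theta]|\le8\alpha_\qT\Lambda(W)$ for every
  $W$. Now take $\mE=V^\dag\mE_V(\cdot)V$ in~\eqref{eq:witness} and
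  use~\eqref{eq:hyb1}:
  \[
    2\delta\le8\alpha_\qT\sum_\theta\pi(\theta)\,
    \Lambda(VW_\theta V^\dag)+\frac{2(a^2-1)}N .
  \]
  This holds for every $V$. Averaging over $V$ with
  Lemma~\ref{lem:rotate}, and using $n\le2d/a$, proves~\eqref{eq:key}.

  Finally, choose $a:=\min\{d,\lfloor\sqrt{1+\delta N/2}\rfloor\}$.
  This is admissible, because $N\ge2$ and $\delta\le1$. We have
  $(a^2-1)/N\le\delta/2$ and $a\ge\min\{d,\sqrt{\delta N/8}\}$.
  Hence~\eqref{eq:key} gives
  \[
    \alpha_\qT\ge c\,\delta\,\frac ad
    \ge c\,\delta^{3/2}\min\{1,\sqrt N/d\},
  \]
  and~\eqref{eq:states} follows.
\end{proof}

\section{Conclusions}\label{sec:concl}

Suppose that a $d$-dimensional target has deficiency at least a fixed
constant in $(0,1)$, and that $d$ is large. We have determined, up to
constants, the advantage that an auxiliary resource can guarantee in
problems with payoffs in $[0,1]$. It is $\sqrt{k/d}$ for bipartite
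states of Schmidt number $k\le d$, and $\min\{1,\sqrt{d+\ln m}/d\}$
for models with $m\ge C_0d^2$ states. For the resources of
Ref.~\cite{buscemi}, namely separable states and complete models on
$\CC^d$, the best guarantee is $1/\sqrt d$. Le Cam's equality is
recovered without entanglement in the limit of large auxiliary models,
at a cost exponential in $d^2$.

Three questions are left open. We do not claim that the dependence on
$\eps$ in Theorems~\ref{thm:main} and~\ref{thm:lecam}, or the exponent
$3/2$ in Theorem~\ref{thm:states}, is optimal. Our example has a very
large parameter set, and we do not know whether the same loss occurs
with boundedly many hypotheses. Finally, Corollary~\ref{cor:size}
settles the number of auxiliary states but not their dimension, which
our results only place between $\Omega(d^2)$ and $\exp(O(d^2\ln d))$.

\appendix

\section{Proof of Lemma~\ref{lem:pbt}}\label{app:pbt}

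We follow Ref.~\cite{beigi}. The case $a=1$ is trivial, so let
$a\ge2$. On $(\CC^a)^{\otimes N}\otimes\CC^a$, let $\Psi_j$ be the
projection onto the maximally entangled vector of port $j$ and the
last factor, tensored with the identity. Put $\Sigma:=\sum_j\Psi_j$,
and let $\Pi_0$ project onto $\ker\Sigma$. The operators
\[
  M^j:=\Sigma^{-1/2}\Psi_j\Sigma^{-1/2}+\Pi_0/N,
\]
with inverses taken on the support, form a POVM. Let $(\mM_j)$ be the
strategy associated with it by~\eqref{eq:choi}.

Each $M^j$ commutes with $\overline V^{\otimes N}\otimes V$ for every
unitary $V$. Hence $\mP$ is unitarily covariant, and its Choi state is
isotropic. It follows that $\mP=F\,\id+(1-F)\mP'$, where $\mP'$ is a
channel and
\[
  F=\frac1{a^2}\sum_{x,y}\<x|\mP(|x\>\<y|)|y\>
  =a^{-N-1}\sum_j\Tr[M^j\Psi_j].
\]
Two uses of the Cauchy-Schwarz inequality, followed by H\"older's
inequality, give
\[
  \sum_j\Tr[M^j\Psi_j]
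  \ge\sum_j\frac{(\Tr[\Psi_j\Sigma^{-1/2}])^2}{\Tr\Psi_j}
  \ge\frac{(\Tr\Sigma^{1/2})^2}{\Tr\Sigma}
  \ge\frac{(\Tr\Sigma)^2}{\Tr\Sigma^2}.
\]
Since $\Tr\Sigma=Na^{N-1}$ and
$\Tr\Sigma^2=Na^{N-1}+N(N-1)a^{N-3}$, we conclude that
$F\ge N/(N+a^2-1)\ge1-(a^2-1)/N$.\qed

\end{document}
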